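# Tight Query Complexity of Minimax Play in Public-Private Information Games under General Belief Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline learning in a zero-sum game with private information first fits a reward model and a belief model, and then turns them into a policy. The first step can have a sample cost independent of the number of private types. We determine the cost of the second. With $A$ actions per player and black-box access to the two models, reaching exploitability $\varepsilon$ takes $A^{\Theta(1/\varepsilon)}$ model calls per decision. The upper bound comes from a multilevel mirror-prox actor that needs no training and no policy class, and whose cost does not depend on the number of types. The lower bound holds already for two actions, with exact models, and after unlimited training of any actor too small to tabulate the game. The fully observed game needs only $A^2$ calls. The separation is caused by correlation between the private types: under bounded $\chi^2$-dependence the cost is polynomial.

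## 1 Introduction

Function approximation is meant to free offline reinforcement learning from the size of the state space. For fully observed zero-sum games the statistical theory is well developed, and pessimism succeeds when the data cover unilateral deviations from an equilibrium (Cui and Du, 2022; Yan et al., 2022; Zhang et al., 2023). In a one-stage game of this kind, acting on the learned model is easy. The player evaluates the payoff matrix at the current state and solves it.

Private information removes this shortcut. The right action for one type depends on how the opposing types behave, their behavior depends on the types they consider possible, and so on. Liu et al. (2026) recently formulated offline learning for such public-private games. They solve finite games by linear programming or multiplicative weights, with tables indexed by the types. For large type spaces they propose a mirror descent scheme, PPA-PMD, with exploitability $\tilde O(1/\sqrt n+1/\sqrt T)$ after $n$ samples and $T$ iterations. This guarantee assumes that the actors have small regret against every policy, an assumption they verify for tabular updates.

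Their analysis leaves open whether a learned belief model can be turned into a near-minimax policy without enumerating the types, and at what price. We answer this question up to a constant factor in the exponent. Our results are the following.

- **An Actor for Arbitrary Type Spaces.** A recursive algorithm reaches exploitability $\varepsilon$ with $A^{O(1/\varepsilon)}$ calls per decision (Theorem 3.1). It yields the offline guarantee of Liu et al. with no assumption on the actors (Corollary 3.2).
- **A Matching Lower Bound.** Every actor needs $A^{\Omega(1/\varepsilon)}$ calls per decision, unless its memory grows in proportion to the number of public contexts (Theorem 4.1). Training may use unlimited data and time. Hence no general-purpose implementation of PPA-PMD, or of any other method, has polynomial cost.
- **The Role of Correlation.** If the $\chi^2$-dependence between the types is at most $\Lambda$, the cost is $\min\{\Lambda,A^{1/\varepsilon}\}^{\Theta(1)}$ up to factors polynomial in $A/\varepsilon$ (Corollary 5.2).

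## 2 Preliminaries

### 2.1 Public-Private Games and Exploitability

We use the model of Liu et al. (2026). Nature draws a public context and two private types, $(c,x^1,x^2)\sim\rho$, from a finite set $\mathcal C\times\mathcal X_1\times\mathcal X_2$. The *public belief* $b(x^1,x^2\mid c)$ is the conditional law of the types. Player $i$ sees $(c,x^i)$ and uses a policy $\pi_i:\mathcal C\times\mathcal X_i\to\Delta([A])$, where $A\ge2$. Player 2 pays Player 1 the reward $r(c,x^1,x^2,a^1,a^2)\in[-1,1]$.

Write $r_c(\pi_1,\pi_2)$ for the expected reward given $c$, and set
$$V(\pi_1,\pi_2)=\mathbb E_c\,r_c(\pi_1,\pi_2),\qquad V^\star=\max_{\pi_1}\min_{\pi_2}V(\pi_1,\pi_2),\qquad \mathrm{Gap}(\pi_1)=V^\star-\min_{\pi_2}V(\pi_1,\pi_2).$$
Let $\pi_1^\star$ be a maximin policy. Logarithms are natural.

When $c$ is fixed, we treat the players symmetrically. For a type $x$ of either player, $b(\cdot\mid c,x)$ is the law of the opposing type $x'$. The matrix $U(x,x')\in[-1,1]^{A\times A}$ lists the payoffs of the owner of $x$, with rows indexed by that player's actions.

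### 2.2 Model Access and Actors

A *call* specifies a context $c$ and does one of the following, at any arguments the caller chooses.

1. It evaluates $r(c,x^1,x^2,a^1,a^2)$.
2. It draws a fresh sample from $b(\cdot\mid c,x)$ or from $b(\cdot,\cdot\mid c)$.
3. It evaluates the joint probability $b(x^1,x^2\mid c)$ or a marginal $b(x\mid c)$.

**Definition 2.1 (Actor).** An *$(S,Q)$-actor* consists of a trainer and a decision rule. The trainer is an arbitrary randomized map from games to parameters $\theta\in\{0,1\}^S$. The decision rule knows the sets $\mathcal C,\mathcal X_1,\mathcal X_2$. It receives $(\theta,c,x^1)$, makes at most $Q$ adaptive calls, and returns an action. Averaging over its private coins and samples defines a policy $\pi_\theta$. The actor is *$\varepsilon$-optimal* in a game if $\mathbb E_\theta\,\mathrm{Gap}(\pi_\theta)\le\varepsilon$.

The trainer sees the whole game, so it can simulate any dataset and any optimization procedure. A policy network has $Q=0$, pure decision-time search has $S=0$, and search guided by a network uses both resources. When the state is public, a $(0,A^2)$-actor has zero gap.

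## 3 A Multilevel Actor for General Function Approximation

### 3.1 Recursive Mirror-Prox

The iterates of a no-regret method at one type can be computed on demand, by sampling opposing types and recursing on their earlier iterates. Multiplicative weights with one sample per step needs $O(\log A/\varepsilon^2)$ steps, and the recursion doubles at each step. This costs $A^{O(1/\varepsilon^2)}$ calls. Mirror-prox needs only $O(\log A/\varepsilon)$ steps but requires accurate gradients, and large batches again inflate the exponent.

Algorithm 1 combines the short recursion with a constant growth factor. It writes the opponent's current iterate as a sum of increments. Old increments are cheap to simulate, so they are sampled many times. Recent increments are sampled only a few times.

> **Algorithm 1: Multilevel Mirror-Prox** (context $c$, step size $\eta=1/8$)
>
> **Procedure** $\mathrm{Iterates}(x,k)$
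> 1. Set $Z_{-1}=0$, and let $Z_0$ be uniform on $[A]$.
> 2. For $s=0,\dots,k-1$:
>    - Set $G_s=0$.
>    - For each $l=0,\dots,s$, repeat the following $2^{s-l}$ times with fresh randomness. Draw $x'\sim b(\cdot\mid c,x)$, obtain $(Z'_{-1},\dots,Z'_l)$ from $\mathrm{Iterates}(x',l)$, and add $2^{l-s}\,U(x,x')(Z'_l-Z'_{l-1})$ to $G_s$.
>    - Set $Z_{s+1}(a)\propto Z_{2\lfloor s/2\rfloor}(a)\exp(\eta G_s(a))$.
> 3. Return $(Z_{-1},\dots,Z_k)$.
>
> **Decision rule.** Draw $t$ uniformly from $\{0,\dots,T-1\}$, run $\mathrm{Iterates}(x^1,2t+1)$, and play $a\sim Z_{2t+1}$.

### 3.2 Exploitability Guarantees

**Theorem 3.1 (Upper Bound).** In every game, Algorithm 1 makes at most $A^2\,16^T$ calls, and its policy $\bar\pi_1$ satisfies
$$\mathrm{Gap}(\bar\pi_1)\le\frac{8(2\log A+1)}{T}.$$
Hence, for $\varepsilon\le1$, one $(0,A^{O(1/\varepsilon)})$-actor is $\varepsilon$-optimal in all games with $A$ actions. It uses only reward evaluations and conditional samples.

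**Proof Sketch.** The estimate $G_s$ is unbiased, and its variance is at most a geometrically weighted sum of the opponent's squared increments. By the common prior, the total variance over both players and all steps is therefore bounded by the total squared movement of the iterates. The mirror-prox regret contains a negative multiple of this movement, which absorbs the noise. The full proof is in Appendix A.

The same algorithm can be run on learned models.

**Corollary 3.2 (Offline Learning without an Actor Assumption).** Run Algorithm 1 on a belief model $\widehat b$ and a reward model $\underline r$ with $-1\le\underline r\le r$. Put
$$\varepsilon_r=\max_{\pi_2}\mathbb E_{\rho,\pi_1^\star,\pi_2}[r-\underline r],\qquad \varepsilon_b=\mathbb E_c\|b(\cdot\mid c)-\widehat b(\cdot\mid c)\|_1 .$$
Then, in the true game, $\mathrm{Gap}(\bar\pi_1)\le\varepsilon_r+2\varepsilon_b+8(2\log A+1)/T$.

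*Proof.* Let $\widehat V$ be the value under $\widehat b$, $\underline r$ and the true law of $c$. For every $\pi_2$,
$$V(\bar\pi_1,\pi_2)\ge\widehat V(\bar\pi_1,\pi_2)-\varepsilon_b,\qquad \widehat V(\pi_1^\star,\pi_2)\ge V^\star-\varepsilon_r-\varepsilon_b.$$
Apply Theorem 3.1 to $\widehat V$. ∎

Liu et al. construct such models from $n$ logged interactions and finite classes $\mathcal F\ni r$ and $\mathcal B\ni b$. Under their Assumptions 5.1 and 5.2, with concentrability coefficient $\mathscr C_{\mathcal F}$, the proof of their Theorem 5.4 shows that with probability at least $1-\delta$,
$$\underline r\le r,\qquad \varepsilon_r\le\sqrt{272\,\mathscr C_{\mathcal F}\log(2|\mathcal F|/\delta)/n},\qquad \varepsilon_b\le2\sqrt{2\log(2|\mathcal B|/\delta)/n}.$$
Corollary 3.2 thus attains their statistical rate without their actor-regret Assumption 5.3.

## 4 An Exponential Lower Bound for Every Actor

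Our main result shows that the cost of Algorithm 1 is unavoidable, jointly in $A$ and $\varepsilon$.

**Theorem 4.1 (Lower Bound).** There are absolute constants $c_0,C_0,\varepsilon_0>0$ with the following property. Let $A\ge2$, $0<\varepsilon\le\varepsilon_0$ and $S\ge1$. Every $(S,Q)$-actor with
$$Q\le A^{c_0/\varepsilon}$$
fails to be $\varepsilon$-optimal in some game with $A$ actions, at most $A^{C_0/\varepsilon}$ types per player, and at most $S\,A^{C_0/\varepsilon}$ public contexts.

**Proof Sketch.** The full proof is in Appendix B. It has three stages.

First, we take a Markov chain of length $KL$, with $K\asymp1/\varepsilon$ and $L\asymp\log A$, and fold it back and forth over $K+1$ positions. A type consists of the roughly $L$ symbols at one position, and the players occupy adjacent positions. Both report their symbols, and the first inconsistency along the chain is fined. Fines decrease by order $1/K$ per step, which makes truthful reporting strictly optimal by a margin of that order. At each fold, a player's error is usually caught before it can incriminate the opponent, so the fine can be reset to its initial size. The margin therefore does not deteriorate with $L$.

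Second, we hide the symbols behind random names. An actor can then learn about its own symbols only by sampling its way to the start of the chain, whose value appears in the reward. A coupling shows that each observation obtained there affects the guess with probability $e^{-\Omega(KL)}$, even if the observations are chosen adaptively.

Third, we use independent names in different contexts, so the $S$ trained bits say almost nothing about the current context.

**Consequences for Offline Learning.** Take $\mathcal F=\{r\}$, $\mathcal B=\{b\}$ and uniformly random logged actions in the hard games. There is no estimation error, and every policy pair has density ratio at most $A^2$ to the data. A state is described by $O(\log S+\varepsilon^{-1}\log A)$ bits. Yet no policy of polynomial size and polynomial search cost is near-optimal in all these games.

The theorem also restricts implementations of PPA-PMD. The average of $T$ iterates, each an $(S,Q)$-actor, is a $(TS,Q)$-actor. If the regrets are $O(\sqrt{T\log A})$, this average is $\varepsilon$-optimal for $T=O(\log A/\varepsilon^2)$. So compact actors can satisfy the regret assumption only by exploiting additional structure of the game. The theorem does not exclude such structure, for example a policy class designed for a particular family of games or access to the internals of the belief model.

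## 5 Weakly Correlated Types

Define the *dependence* of a game by
$$\Lambda=\mathbb E_c\sum_{x^1,x^2}\frac{b(x^1,x^2\mid c)^2}{b(x^1\mid c)\,b(x^2\mid c)},$$
with $0/0=0$. This is one plus the average $\chi^2$-divergence of the belief from the product of its marginals. It equals $1$ if the types are independent given $c$, and in particular if only one player has private information. Writing each term as $b(x^1\mid c,x^2)\,b(x^2\mid c,x^1)$ shows that $\Lambda\le\min_i|\mathcal X_i|$.

**Proposition 5.1.** There is a $(0,Q)$-actor with $Q=O(A^2\Lambda^2\log^2A/\varepsilon^4)$ that is $\varepsilon$-optimal in every game with $A$ actions and dependence at most $\Lambda$.

The proof is in Appendix C. Bounded dependence lets all types share one importance-weighted sample, which removes the branching.

Let $Q^\star(A,\varepsilon,\Lambda)$ be the least $Q$ such that, for some $S$, an $(S,Q)$-actor is $\varepsilon$-optimal in all these games.

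**Corollary 5.2.** For $\varepsilon\le\varepsilon_0$ and $\Lambda\ge A^{C_0/\varepsilon_0}$,
$$\min\{\Lambda^{c_0/C_0},A^{c_0/\varepsilon}\}\le Q^\star(A,\varepsilon,\Lambda)\le\min\{O(A^2\Lambda^2\log^2A/\varepsilon^4),\,A^{O(1/\varepsilon)}\}.$$
For smaller $\Lambda$, the cost is polynomial in $A/\varepsilon$.

*Proof.* The upper bounds are Theorem 3.1 and Proposition 5.1. For the lower bound, apply Theorem 4.1 at accuracy $\varepsilon'=\max\{\varepsilon,C_0\log A/\log\Lambda\}\le\varepsilon_0$. The resulting games have at most $\Lambda$ types per player, hence dependence at most $\Lambda$. ∎

## 6 Related Work

**Offline Learning and Search in Games.** Our model and the statistical input to Corollary 3.2 are due to Liu et al. (2026). For Markov decision processes, sparse sampling has a per-decision cost that is independent of the number of states and exponential in the horizon (Kearns et al., 2002). Our games have one stage, and nested beliefs take the place of the horizon. Zhang and Sandholm (2021) study imperfect-information search restricted to low-order knowledge. Theorem 4.1 limits every sampling-based form of such search. Feige and Kilian (1997) show that succinct one-round games with a private-coin referee capture PSPACE. That result uses exponentially many actions, whereas ours is an oracle bound that applies with two.

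**Higher-Order Beliefs.** The closest ancestor of our construction is due to Gensbittel, Pęski and Renault (2022). They give alternate terms of a Markov chain to the two players and penalize the first implausible report. With this they show that no fixed order of beliefs determines values uniformly over zero-sum games. We borrow both devices. Passing incentives along a chain of types goes back to Rubinstein (1989). Our additions are the folding, the fines that reset at each fold, and the bound against adaptive calls. The last is essential, since dependence on beliefs of order $k$ does not by itself force more than $k$ calls.

**Local Computation.** Behnezhad, Roghani and Rubinstein (2023) prove a $\Delta^{\Omega(1/\varepsilon)}$ query bound for approximate matching in graphs of degree $\Delta$. Cohen and Roghani (2026) give a $\Delta^{O(1/\varepsilon)}$ algorithm for bipartite graphs. Our reduction to guessing a label on a tree follows the pattern of the former paper. Writing the matching linear program as a game with bounded payoffs rescales the accuracy by about $1/\Delta$. Since $\Delta$ must grow in their construction, that route gives neither our exponent nor the dependence on $A$. Our coupling is a form of disagreement percolation (van den Berg and Maes, 1994), and the treatment of trained parameters is a variant of the box problem of Yao (1990).

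**Recursive Stochastic Optimization.** On-demand simulation of an iterative method appears in Parnas and Ron (2007) and, for mirror descent on multistage programs, in Zhang and Jaillet (2025). Algorithm 1 combines mirror-prox (Nemirovski, 2004; Juditsky et al., 2011) with the telescoping estimators of multilevel Monte Carlo and multilevel Picard methods (Giles, 2008; E et al., 2021). Charging variance to the movement of the iterates is an idea used by Carmon et al. (2019) for matrix games.

## 7 Conclusion

With general reward and belief models, near-minimax play costs $A^{\Theta(1/\varepsilon)}$ calls per decision. Correlated private information therefore creates an exponential obstacle that is absent from fully observed games and invisible to sample complexity bounds. Bounded dependence removes the obstacle. We have not optimized the constants in the exponent. Two questions remain open: which other structural conditions permit polynomial actors, and how the cost grows with the horizon in multi-stage games.

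## A Proof of Theorem 3.1

Fix $c$. Let $\nu$ be the measure of mass $2$ on $\mathcal X_1\sqcup\mathcal X_2$ formed by the two marginals of $b(\cdot,\cdot\mid c)$. It is invariant under the transition $x\mapsto x'\sim b(\cdot\mid c,x)$.

The law of the first $l$ iterates returned by $\mathrm{Iterates}(x,k)$ does not depend on $k\ge l$. We may therefore speak of a random sequence $Z_0(x),Z_1(x),\dots$ and define
$$\pi^{(s)}(x)=\mathbb E Z_s(x),\qquad q_s(x)=\mathbb E_{x'\mid x}\big[U(x,x')\pi^{(s)}(x')\big],$$
$$d_l(x)=\mathbb E_{x'\mid x}\,\mathbb E\|Z_l(x')-Z_{l-1}(x')\|_1^2,\qquad \sigma_s^2(x)=\sum_{l=0}^s2^{l-s}d_l(x).$$
The output policy $\bar\pi_1$ is Player 1's part of $\bar\pi=\frac1T\sum_{t<T}\pi^{(2t+1)}$.

**Step 1: the estimator.** Fix $x$ and drop it from the notation. The vectors $G_0,G_1,\dots$ are independent, and $Z_s$ is a function of $G_0,\dots,G_{s-1}$. Telescoping gives $\mathbb EG_s=q_s$.

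Each coordinate of $e_s=G_s-q_s$ is a sum of independent centered terms. These terms have absolute value at most $4$ and total variance at most $\sigma_s^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E\exp(\lambda e_s(a))\le\exp(\lambda^2\sigma_s^2)\qquad\text{for }|\lambda|\le1/4. \tag{1}$$
Jensen's inequality also gives $\|q_s-q_{s-1}\|_\infty^2\le d_s$.

**Step 2: one round.** We claim that
$$\mathbb E\,\mathrm{KL}(Z_{2t+1}\|Z_{2t+2})\le\eta^2\big(d_{2t+1}+4\sigma_{2t}^2+2\sigma_{2t+1}^2\big). \tag{2}$$
Condition on $Z_{2t}$. Let $p\propto Z_{2t}\exp(\eta q_{2t})$ and $\psi(f)=\log\sum_ap(a)e^{f(a)}$. Put
$$D=q_{2t+1}-q_{2t},\qquad f=\eta e_{2t},\qquad f'=\eta(D+e_{2t+1}).$$
Then $Z_{2t+1}=\nabla\psi(f)$ and $Z_{2t+2}=\nabla\psi(f')$. By convexity of $\psi$,
$$\mathrm{KL}(Z_{2t+1}\|Z_{2t+2})=\psi(f')-\psi(f)+\langle\nabla\psi(f),f-f'\rangle\le\psi(f')+\psi(2f-f')-2\psi(f).$$
We have $\mathbb E\psi(f)\ge\mathbb E\langle p,f\rangle=0$. Concavity of the logarithm, independence and (1), which applies because $2\eta=1/4$, give
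$$\mathbb E\psi(f')\le\psi(\eta D)+\eta^2\sigma_{2t+1}^2,\qquad \mathbb E\psi(2f-f')\le\psi(-\eta D)+4\eta^2\sigma_{2t}^2+\eta^2\sigma_{2t+1}^2 .$$
Hoeffding's lemma gives $\psi(\eta D)+\psi(-\eta D)\le\eta^2\|D\|_\infty^2$. This proves (2).

**Step 3: absorbing the noise.** Define the finite quantities
$$E=\sum_{t<T}\int\mathbb E\,\mathrm{KL}(Z_{2t+1}\|Z_{2t+2})\,d\nu,\quad F=\sum_{t<T}\int\mathbb E\,\mathrm{KL}(Z_{2t+1}\|Z_{2t})\,d\nu,\quad M=\sum_{l<2T}\int d_l\,d\nu .$$
By invariance of $\nu$, we have $\int d_l\,d\nu=\int\mathbb E\|Z_l-Z_{l-1}\|_1^2\,d\nu$. The term $l=0$ equals $2$, so Pinsker's inequality yields $M\le2(1+E+F)$.

Summing the geometric weights gives $\sum_{s<2T}\int\sigma_s^2\,d\nu\le2M$. Hence (2) implies
$$E\le9\eta^2M\le\tfrac12(1+E+F),$$
and therefore $E-F\le1$.

**Step 4: exploitability.** For $u\in\Delta([A])$, the update rule gives the identity
$$\eta\langle G_{2t+1},u-Z_{2t+1}\rangle=\mathrm{KL}(u\|Z_{2t})-\mathrm{KL}(u\|Z_{2t+2})+\mathrm{KL}(Z_{2t+1}\|Z_{2t+2})-\mathrm{KL}(Z_{2t+1}\|Z_{2t}).$$
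Since $G_{2t+1}$ is independent of $Z_{2t+1}$, the left side has mean $\eta\langle q_{2t+1},u-\pi^{(2t+1)}\rangle$.

Let $u=u(x)$ be given by a fixed policy pair $(u_1,u_2)$. Because the game is zero-sum,
$$\int\langle q_s,u-\pi^{(s)}\rangle\,d\nu=r_c(u_1,\pi_2^{(s)})-r_c(\pi_1^{(s)},u_2).$$
Summing over $t$ and using $\mathrm{KL}(u\|Z_0)\le\log A$, we obtain
$$r_c(u_1,\bar\pi_2)-r_c(\bar\pi_1,u_2)\le\frac{2\log A+E-F}{\eta T}\le\frac{8(2\log A+1)}T .$$
Take $u_1=\pi_1^\star$, let $u_2$ be a best response to $\bar\pi_1$, and average over $c$.

**Step 5: cost.** Let $n_k$ be the number of samples drawn by $\mathrm{Iterates}(\cdot,k)$. Then $n_0=0$ and
$$n_k=\sum_{s<k}\sum_{l\le s}2^{s-l}(1+n_l).$$
If $1+n_l\le4^l$ for all $l<k$, then $n_k\le\sum_{s<k}2\cdot4^s\le4^k-1$. Each sample requires $A^2$ reward evaluations, and $k\le2T-1$. The total is at most $(1+A^2)4^{2T-1}\le A^216^T$. ∎

## B Proof of Theorem 4.1

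### B.1 Chain Games

Let $K\ge4$ be even, let $L$ be either $1$ or even, and put $H=KL$. The integers $t=0,\dots,H$ are called *levels*, and level $t$ carries a symbol $\xi_t$. The *position* $\phi(t)\in\{0,\dots,K\}$ of level $t$ is its distance to the nearest multiple of $2K$. For $j=1,\dots,L$, *strand* $j$ consists of the levels $(j-1)K,\dots,jK$. Each strand visits every position once.

A *class* consists of a position $i$ and the symbols $(\xi_t)_{\phi(t)=i}$. Player 1 owns the odd positions and Player 2 the even ones.

Nature picks a *link* $e\in\{1,\dots,K\}$ uniformly and places the players at positions $e-1$ and $e$. The levels at these two positions split into maximal runs of consecutive integers, called *pieces*. For $1<e<K$, the pieces are pairs $\{t-1,t\}$. For $e\in\{1,K\}$, they are sets $\{t-1,t,t+1\}\cap[0,H]$ with $K\mid t$. Nature draws the symbols of different pieces independently, by the rules below.

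Each player submits a *report* on its levels other than level $0$. At each position we fix a surjection from $[A]$ onto the possible reports. The reward is zero at pairs of non-adjacent positions.

**The binary game ($L=1$).** Symbols lie in $\mathbb Z_4$. Each piece is uniform on the twelve pairs with $\xi_t-\xi_{t-1}\ne2$. Let $\mathrm{sg}(\xi)$ be $+1$ on $\{0,1\}$ and $-1$ on $\{2,3\}$.

The report at level $t\ge1$ is a sign $a_t$, which is *correct* if it equals $\mathrm{sg}(\xi_t)$. Set $a_0=\mathrm{sg}(\xi_0)$. On link $t$, the holder of level $t$ receives $\frac{K+1-t}K\,a_{t-1}a_t$ from the opponent. Any $A\ge2$ suffices.

**The folded game ($L$ even).** If $K\nmid t$, the symbol $\xi_t$ is a *point* $(u,y)\in\{1,\dots,48\}\times\mathbb F_{97}$. If $K\mid t$, it is a polynomial $f$ of degree at most two over $\mathbb F_{97}$. For $1\le t\le H$, *check* $t$ is the following condition.

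| Level $t-1$ | Level $t$ | Check $t$ |
|---|---|---|
| $(u,y)$ | $(u',y')$ | $y+y'=uu'$ |
| $(u,y)$ | $f$ | $f(u)=y$ |
| $f$ | $(u,y)$ | $f(-u)=y$ |

Each piece is uniform on the assignments that pass its checks. A report lists one symbol per level, and it is *correct* if all of them are true. There are at most $97^{2L}<10^{4L}$ reports, so any $A\ge10^{4L}$ suffices.

The checks on the chosen link are applied to the reported symbols, with the true $\xi_0$ used at level $0$. If all pass, the reward is zero. Otherwise, let $t$ be the smallest failing check. The holder of level $t$ pays $w_t/4$ to the opponent, where
$$w_t=\begin{cases}4,&t\equiv1\pmod K,\\ 3-s/K,&t\equiv s\in\{2,\dots,K-1\}\pmod K,\\ 1,&t\equiv0\pmod K.\end{cases}$$

Both games have the following property.

**(U)** Given the link, the pair of classes is uniform on its support, and each player's symbols are independent and uniform.

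This is immediate in the binary game. In the folded game, each point is compatible with exactly $48$ points, so both marginals of a two-point piece are uniform. A piece containing a polynomial is generated by drawing $f,u,u'$ independently and uniformly and forming $(u,f(u))$ and $(u',f(-u'))$. One of these points is omitted if the polynomial is at level $0$ or $H$. Since $u\ne-u'$ in $\mathbb F_{97}$, the two points are independent and uniform.

By (U), a player at position $0<i<K$ assigns probability $1/2$ to each of the links $i$ and $i+1$, whatever its symbols are.

### B.2 Truthful Reporting Is Strictly Optimal

**Lemma B.1.** In either game, suppose the opponent reports correctly. Then, for every class, each incorrect report earns at least $1/(10K)$ less than the correct one in conditional expectation. Consequently,
$$\mathrm{Gap}(\pi_1)\ge\frac{\mathbb P(\pi_1\text{ reports incorrectly})}{10K}. \tag{3}$$

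*Proof.* In the binary game, the sign of a symbol adjacent to $\xi_t$ has conditional mean $\mathrm{sg}(\xi_t)/3$. At position $0<t<K$, the report $a$ therefore earns $a\,\mathrm{sg}(\xi_t)/(6K)$. At position $K$ it earns twice this amount, and position $0$ has nothing to report. An error costs at least $1/(3K)$.

Now consider the folded game, where correct reports earn zero. Put $\alpha=1/24$. Given the player's class and the link, a fixed false symbol passes a check against the opponent's true symbol with probability at most $\alpha$. There are three cases.

- *A false point against a point.* Two distinct points are both compatible with at most one point, so the probability is at most $1/48$.
- *A false polynomial against a point.* It agrees with the true polynomial at no more than two of the $48$ equally likely arguments.
- *A false point against a polynomial.* The player knows $f$ at no more than two arguments, one in $\{1,\dots,48\}$ and one in its negative. If the false point has the same $u$ as the true point, it fails. Otherwise it tests $f$ at a new argument, where the value is uniform, and it passes with probability $1/97$.

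Checks involving only true symbols always pass. Let $t=t_1<\dots<t_m$ be the misreported levels.

*Positions $0$ and $K$.* Check $t$ is the first that can fail, and $w_t=1$. The expected loss is at least $\frac14(1-\alpha-4\alpha)>\frac18$.

*Positions $1$ and $K-1$.* Checks $t$ and $t+1$ lie on different links, and each is the first that can fail on its link. On the former link the player loses at least $(w_t-8\alpha)/4$ in expectation. On the latter it gains at most $(w_{t+1}+4\alpha)/4$. Here $t\equiv\pm1\pmod K$, so $w_t-w_{t+1}\ge1$. The expected loss is at least $(1-12\alpha)/8=1/16$.

*Positions $2,\dots,K-2$.* For each $j$, one link carries check $t_j$ and the other carries check $t_j+1$. Both compare two points through the same symmetric relation, so they pass with the same probability $\alpha_j\le\alpha$. On either link, the checks for different $j$ are independent and occur in the order of $j$. Averaging over the two links, the expected loss is
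$$\frac18\sum_{j=1}^m\alpha_1\cdots\alpha_{j-1}(1-\alpha_j)(w_{t_j}-w_{t_j+1})\ge\frac{1-\alpha}{8K}\ge\frac1{10K}.$$

Thus correct reporting by both players is an equilibrium, and its payoff is $V^\star$. Evaluating $\pi_1$ against the correct opponent gives (3). ∎

### B.3 Adaptive Exploration of a Tree

Consider the following experiment. The root of a tree has a class drawn from Player 1's marginal. Every node has infinitely many children. Their classes are drawn independently from the law of the opposing class given the parent's class.

An observer starts at the root and adaptively opens at most $Q$ further nodes, each a child of an open node. It sees the position of each open node, and also $\xi_0$ when that position is $0$. It then submits a report for the root.

**Lemma B.2.** There are absolute constants $K_0,\kappa>0$ such that, for $K\ge K_0$, every observer reports incorrectly with probability at least $\frac14-Qe^{-\kappa H}$.

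*Proof.* Let $t^\ast$ be the root's highest level. In the folded game, $t^\ast$ lies in the interior of strand $L$, so $t^\ast\ge H/2$. In the binary game, $t^\ast\ge H/2$ with probability at least $1/2$. We condition on a root position for which this holds. It suffices to show that the error probability is then at least $\frac12-Qe^{-\kappa H}$.

**Step 1: a coupling.** Generate the entire tree and call it the first world. We build a second world with the same positions. At the root, redraw $\xi_{t^\ast}$ independently and keep the other symbols. Then proceed downward, treating separately each piece of the link between a child and its parent.

- If the parent's symbols in the piece agree in the two worlds, copy the child's symbols in that piece from the first world.
- Otherwise, draw them with fresh randomness from their conditional law given the parent's second-world symbols.

In both cases, given the parent's two classes, the child's second-world class has the law prescribed by the parent's second-world class. The second world is therefore a copy of the experiment, and it is independent of the root's first-world symbol $\xi_{t^\ast}$.

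We will show that, for every node at position $0$,
$$\mathbb P\big(\text{its }\xi_0\text{ differs between the worlds}\ \big|\ \text{the entire first world}\big)\le e^{-\kappa H}. \tag{4}$$

**Step 2: disagreement along a strand.** Let $W$ be the transition matrix between adjacent points, or between adjacent symbols of the binary game. Some power $W^k$ has all entries at least $\beta>0$, where $k$ and $\beta$ are absolute constants.

On $\mathbb Z_4$, every even power is positive. For points, two steps through a point with first coordinate $v$ lead from $(u,y)$ to $(u'',y+v(u''-u))$, for any $u''$. Thus $W^2$ can change $u$ arbitrarily, and it allows the moves $(1,y)\to(2,y+2)\to(1,y+1)$. So $W^2$ is irreducible with positive diagonal, and it has a positive power.

Now follow one strand along $m$ consecutive tree edges governed by $W$, conditionally on the first world. As long as the two symbols differ, the second-world symbol moves by $W$ with fresh randomness. Whatever the first-world trajectory is, the two symbols meet during each block of $k$ steps with conditional probability at least $\beta$. They differ throughout with probability at most
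$$(1-\beta)^{\lfloor m/k\rfloor}. \tag{5}$$
In the binary game, agreement persists once it occurs, and position $0$ is at least $K/2$ steps from the root. This proves (4) for that game, for suitable $K_0$ and $\kappa$.

**Step 3: disagreement across folds.** In the folded game, fix the path from the root to a node at position $0$. If a child disagrees at level $t$, its parent disagrees at level $t-1$ or $t+1$. A disagreement in $\xi_0$ therefore requires a *lineage*: a choice of one disagreeing level at each node of the path, moving from $t^\ast$ to $0$ by steps of $\pm1$.

A *crossing* is a subpath from one of the positions $0,K$ to the other that visits neither in between. Distinct crossings share no edges. Let $n_\times$ be their number. A lineage must traverse each of the strands $L-1,\dots,1$, so it can exist only if $n_\times\ge L-1\ge L/2$.

During a crossing, a lineage stays in one strand. Between successive crossings the path does not reach the opposite end. The next strand is therefore one of the at most two strands containing the multiple of $K$ at which the lineage last arrived. Likewise, the first crossing starts from the endpoint of strand $L$ that lies at its starting position. Hence at most $2^{n_\times}$ sequences of strands are possible.

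Fix one such sequence. Each crossing contains at least $K-2$ consecutive edges governed by $W$. Put $\zeta=(1-\beta)^{\lfloor(K-2)/k\rfloor}$. By (5) and successive conditioning, the chosen strands disagree throughout all the crossings with probability at most $\zeta^{n_\times}$.

For suitable $K_0$ and $\kappa$, we have $2\zeta\le e^{-2\kappa K}$ whenever $K\ge K_0$. A union bound over the sequences gives $(2\zeta)^{n_\times}\le e^{-\kappa KL}$, which is (4).

**Step 4: adaptivity.** Run the observer in both worlds with the same coins. The nodes it opens in the first world are determined by that world and the coins. By (4), the probability that any of them gives a different observation in the second world is at most $Qe^{-\kappa H}$. If none does, the two runs coincide.

The second-world output is independent of the first-world symbol $\xi_{t^\ast}$, which is uniform. That output is correct for the first world with probability at most $1/2$. The claim follows. ∎

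### B.4 Hiding the Classes

We now build a finite game in which all three kinds of calls reveal no more than the tree experiment does.

Let $p$ be a prime. A *tag* is an element $g\in\mathbb F_p^2$. Two tags are *adjacent* if $g_2+g_2'=g_1g_1'$. Every tag has $p$ neighbors, and two distinct tags have at most one common neighbor.

Give the players a uniformly random adjacent pair of tags, independent of their classes. A type is a class together with a tag. Rewards ignore tags, so Lemma B.1 remains valid.

The elements of $\mathcal X_1$ and $\mathcal X_2$ are *names*, each with a known position. A *naming* $\tau$ is a position-preserving bijection from names to types. Different namings give isomorphic games.

**Lemma B.3.** Consider a single context with a uniformly random naming. Every decision rule that makes at most $Q$ calls, and whose coins are independent of the naming, reports incorrectly with probability at least
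$$\frac14-Qe^{-\kappa H}-\frac{(2Q+1)^2}{p}.$$

*Proof.* Expose the naming only as needed, and arrange the types encountered in a forest. A conditional sample creates a child of the queried type. A root is created by the input $x^1$, by a new name supplied by the rule, or by the first coordinate of a joint sample. The second coordinate of a joint sample is a child of the first. At most $R=2Q+1$ nodes are created.

A child has a class drawn from the conditional law and a tag uniform among the neighbors of its parent's tag. Given its position, a root has uniform symbols and a uniform tag. For a new name supplied by the rule, this draw is repeated if the type already has a name.

Call it a *collision* if a drawn tag equals the tag of an earlier node, or is adjacent to the tag of an earlier node other than its parent. Before the first collision all tags are distinct. By the common-neighbor bound, each earlier node then causes a collision with probability at most $2/p$. The total collision probability is at most $R^2/p$.

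Until a collision occurs, no draw is repeated, and the answers have the following form.

- Every sampled type is new, and its name is uniform among the unused names of its position.
- By (U), a marginal probability depends only on the position.
- By (U), the joint probability of a parent and its child depends only on their link. For any other pair it is zero, because the tags are not adjacent.
- A reward depends only on the positions, the actions and, at position $0$, the symbol $\xi_0$.

An observer in Lemma B.2 can generate all these answers. It opens at most $Q$ nodes below $x^1$, and it simulates the other trees and the names with its own coins. The simulation can be coupled to agree with the real run until the first collision. The claim now follows from Lemma B.2. ∎

### B.5 Removing the Trained Parameters

Let $Q\ge1$, and set $m=1024\,S$ and $N=32\,Qm$. Let the public context $c$ be uniform on $[N]$, and give the contexts independent uniform namings $\tau_1,\dots,\tau_N$. The trainer produces $\theta$ from these namings.

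For the analysis, draw a uniformly random set $J$ of $m$ contexts containing $c$. Given $c$, this set is independent of the actor's run. The probability that some call specifies a context in $J\setminus\{c\}$ is therefore at most $Qm/N=1/32$. Modify the rule so that it stops with an arbitrary report just before any such call.

The pair $(J,c)$ is independent of the namings and of $\theta$, and $c$ is uniform in $J$ given $J$. Fix $J$, and put $Y=(\theta,(\tau_j)_{j\notin J})$. Because the namings are independent, the mutual informations satisfy
$$\sum_{j\in J}I(\tau_j;Y)\le I\big((\tau_j)_{j\in J};Y\big)\le S\log2 .$$
By Pinsker's and Jensen's inequalities, the law of $(\tau_c,Y)$ is within total variation $\sqrt{S/m}=1/32$ of the product of its marginals, on average over $c\in J$.

Under the product law, the modified rule is a rule as in Lemma B.3. It treats $Y$ as part of its coins and uses $Y$ to answer calls outside $J$.

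Choose a prime $p$ between $32(2Q+1)^2$ and $64(2Q+1)^2$, and suppose that $Q\le e^{\kappa H}/32$. Then the original actor reports incorrectly with probability at least $\frac14-\frac4{32}=\frac18$. By (3), some fixed choice of namings gives
$$\mathbb E_\theta\,\mathrm{Gap}(\pi_\theta)\ge\frac1{80K}. \tag{6}$$

### B.6 Choice of Parameters

Let $K$ be the largest even integer with $80K\varepsilon<1$. For small $\varepsilon_0$, we have $K\ge\max\{4,K_0,1/(100\varepsilon)\}$.

If $A<10^8$, use the binary game. Otherwise use the folded game with the largest even $L$ satisfying $10^{4L}\le A$. In both cases $A<10^{8L}$, so $L\ge(\log A)/19$ and
$$H\ge\frac{\log A}{1900\,\varepsilon}.$$

Put $c_0=\kappa/3800$. We may assume that $Q=\lfloor A^{c_0/\varepsilon}\rfloor$. Then $Q\le e^{\kappa H/2}\le e^{\kappa H}/32$ for small $\varepsilon_0$, and (6) gives an expected gap greater than $\varepsilon$.

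The game has at most $(K+1)10^{4L+6}p^2=A^{O(1/\varepsilon)}$ types and $N=2^{15}SQ$ contexts. A large enough $C_0$ gives the stated size bounds. ∎

## C Proof of Proposition 5.1

Fix $c$, and let $\nu$ be as in Appendix A. For opposing types of positive probability, put
$$\omega(x,x')=\frac{b(x,x'\mid c)}{b(x\mid c)\,b(x'\mid c)}.$$
Let $\Lambda_c$ be the mean of $\omega^2$ under the product of the marginals, so that $\mathbb E_c\Lambda_c\le\Lambda$.

For $t=1,\dots,T$, draw independent types $X_t^1$ and $X_t^2$ from the two marginals. For a type $x$ of Player $i$, define
$$Z_t(x)\propto\exp\Big(-\eta\sum_{s<t}\ell_s(x)\Big),\qquad \ell_t(x)=\omega(x,X_t^{-i})\big(\mathbf 1-U(x,X_t^{-i})Z_t(X_t^{-i})\big).$$
The actor plays from $Z_t(x^1)$ for a uniformly random $t$. It needs these quantities only at $x^1$ and at the $2T$ sampled types, which takes $O(A^2T^2)$ calls. Its policy is Player 1's part of $\bar\pi=\frac1T\sum_t\mathbb EZ_t$.

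The function $Z_t$ depends only on samples drawn before round $t$. Given those samples, $\ell_t(x)$ has mean $\mathbf 1-\mathbb E_{x'\mid x}[U(x,x')Z_t(x')]$.

The coordinates of $\ell_t(x)$ lie in $[0,2\omega(x,X_t^{-i})]$. The exponential-weights inequality for nonnegative losses (Cesa-Bianchi and Lugosi, 2006) therefore gives, for every $u\in\Delta([A])$,
$$\sum_t\langle\ell_t(x),Z_t(x)-u\rangle\le\frac{\log A}\eta+\frac\eta2\sum_t\langle Z_t(x),\ell_t(x)^2\rangle\le\frac{\log A}\eta+2\eta\sum_t\omega(x,X_t^{-i})^2 .$$
Take expectations and integrate over $\nu$, as in Step 4 of Appendix A. For every fixed policy pair $(u_1,u_2)$,
$$r_c(u_1,\bar\pi_2)-r_c(\bar\pi_1,u_2)\le\frac{2\log A}{\eta T}+4\eta\Lambda_c .$$
Averaging over $c$ with $\eta=\sqrt{\log A/(2\Lambda T)}$ gives $\mathrm{Gap}(\bar\pi_1)\le\sqrt{32\Lambda\log A/T}$. It remains to take $T=\lceil32\Lambda\log A/\varepsilon^2\rceil$. ∎
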